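# The Communication Complexity of Distributed Learning over an Arbitrary Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharya, De Sa, Foster and Sridharan asked which hypothesis classes can be learned at the centralized rate with communication sublinear in the number of parameters. We answer this question for ensembles over an arbitrary finite dictionary, with convex Lipschitz losses. For every dictionary, every known feature distribution and every even split of the data, learning costs as many bits as compressing pure label noise with small bias. The two costs agree up to a factor of 12 in bits and polylogarithmic factors in accuracy. The upper bound comes from AtomFed, a one-pass protocol built on the consensus penalty of the Federated Frank-Wolfe algorithm. The lower bound holds for all interactive protocols. For large local samples we give an explicit formula, and attain it without knowing the feature distribution.

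## 1 Introduction

We determine how many bits a group of clients must exchange to solve the learning problem

$$\min_{w\in\mathcal W}\ F(w):=\mathbb E_{(x,y)\sim P}\,\ell(\langle w,h(x)\rangle,y),\qquad \mathcal W:=\{w\in\mathbb R^d:\|w\|_1\le1\}. \tag{1}$$

The *dictionary* $h=(h_1,\dots,h_d)$ consists of arbitrary functions from a finite set $\mathcal X$ to $[-1,1]$. The loss $\ell(\cdot,y)$ is convex and 1-Lipschitz on $\mathbb R$. This template covers boosted ensembles and $\ell_1$-bounded linear models on any feature set. With the absolute loss and labels $\pm1$, it covers agnostic classification with any finite class closed under negation.

Each of $m$ clients holds $n$ independent examples from $P$, and $N:=mn$. The clients share random coins and write on a public blackboard, in any number of rounds. At the end, a client selected by the coins outputs a model. Let $B_\mu(\varepsilon)$ be the least number of bits that suffices, for each loss, to reach excess risk $\varepsilon$ with probability $2/3$ on every $P$ with feature marginal $\mu$. The protocol may depend on $\mu$ and $\ell$.

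Acharya et al. [1] asked when a class with $d$ parameters can be learned at the optimal rate with $o(d)$ communication, and specifically with $\mathrm{poly}(N,m,\log d)$ bits. For (1), they showed that this is possible for features in an $\ell_q$ ball with fixed $q<\infty$, and impossible for features in the cube. To our knowledge, no characterization was known for a general dictionary.

Our answer involves no labels, loss or interaction. Attach random signs to $n$ unlabeled examples and average their feature vectors. We show that $B_\mu$ is essentially $m$ times the cost of compressing this one vector. The algorithm rests on the idea behind FedFW, due to Dadras et al. [2]. Each client keeps its own model, a penalty ties that model to the shared state, and only the output of a linear optimization over atoms is transmitted.

Section 2 reviews earlier work. Section 3 derives AtomFed, and Section 3.1 states the matching bounds (Theorems 1 and 2). Section 3.2 evaluates them (Theorems 3 and 4). Section 4 treats unknown marginals, polynomial budgets and published models. Section 5 discusses limitations. Proofs are in the appendices.

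Throughout, $\varepsilon\in[1/N,1]$ and $L:=\log(4dN)$. The letters $C,c$ denote positive universal constants, and $\tilde\Theta$ hides powers of $L$.

## 2 Related Work

**Communication in statistical learning.** Shamir [3] and Braverman et al. [4] proved lower bounds for finding one biased coordinate among many independent ones. Dagan and Shamir [5] relaxed independence. For $k$ parities, their main bound assumes $n\ge k^6$, and they leave the precise range of validity open. Barnes, Han and Özgür [6] bound the Fisher information of short messages, and our Lemma 4 is an argument of this type. These works start from a given family of hard distributions.

**Characterizations by the class.** Balcan et al. [7] and Kane et al. [8] study general classes when clients hold dissimilar data. For one example per client, Steinhardt, Valiant and Wager [9] relate bounded communication to statistical queries, up to polynomial factors. Edmonds, Nikolov and Ullman [10] characterize non-interactive locally private agnostic learning through convex duality. Hu et al. [11] connect the dual VC dimension to the cost of encoding a single input.

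**Penalty methods.** The closest algorithms are FedFW [2] and minibatch-prox [12]. Both tie a local objective to a shared model by a quadratic penalty. FedFW sends extreme points of the feasible set, and minibatch-prox sends whole models. Our penalty is constructed from the set of allowed messages. Its potentials follow the random playouts of Rakhlin, Shamir and Sridharan [13].

## 3 The AtomFed Algorithm

Two simple designs fall short. Averaging the clients' linear minimization outputs leaves a bias that persists as $m$ grows (Appendix A). Compressing local gradients is wasteful, because their entries can have constant size while their sampling error is only $n^{-1/2}$. We want to pay for the sampling error alone.

A *noise sample* $S=((x_s,\sigma_s))_{s\le n}$ consists of independent points $x_s\sim\mu$ and independent uniform signs $\sigma_s$. Set

$$r(S):=\frac1n\sum_{s=1}^n\sigma_sh(x_s)\in\mathbb R^d.$$

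**Definition 1.** A *sketch* consists of a public seed $U$ with finite support, a randomized encoder, and a decoder. The encoder maps $(S,U)$ to a message $M$ in a finite prefix-free set that depends on $U$. The decoder returns a vector $V=v(M,U)\in\mathbb R^d$, called an *atom*. Write $\bar V:=\mathbb E[V\mid S]$. The *length* of the sketch is $\kappa:=\mathbb E|M|$. It is *$\varepsilon$-faithful* if

$$\mathbb E|\bar V_j-r_j|\le\varepsilon\quad\text{and}\quad\mathbb EV_j^2\le m\varepsilon^2\qquad\text{for all }j.$$

Let $K_\mu(\varepsilon)$ be the infimum of $m\kappa$ over $\varepsilon$-faithful sketches, or $\infty$ if there are none.

To turn a sketch into a learner, we write the consensus penalty of FedFW in dual form. For a shared model $\bar w$ and $\theta=\gamma\bar w$,

$$\frac\gamma2\|w-\bar w\|_2^2=\max_{v\in\mathbb R^d}\Big\{\langle v,w\rangle-\frac1{2\gamma}\|\theta+v\|_2^2\Big\}+\text{const}.$$

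The maximizer is the penalty gradient $\gamma(w-\bar w)$. We make two changes. We replace the squared norm by a potential $\Phi_t$ suited to $\mathcal W$. We also restrict $v$ to atoms, and charge a price $\lambda$ per bit. This gives

$$\begin{aligned}G_t(w,M,U)&:=\langle v(M,U),w\rangle-\Phi_t\big(\theta_{t-1}+v(M,U)\big)-\lambda|M|,\\ \Pi_t(w)&:=\mathbb E_U\max_MG_t(w,M,U).\end{aligned}$$

Every subgradient of the penalty $\Pi_t$ is an average of atoms, so one message conveys it without bias. Let $f_t$ denote the empirical risk of client $t$.

> **Algorithm 1: AtomFed**
>
> **Input:** a sketch, potentials $\Phi_0,\dots,\Phi_m$, a price $\lambda\ge0$, and $\theta_0=0$.
>
> **For** $t=1,\dots,m$:
> 1. Client $t$ computes $w_t\in\arg\min_{w\in\mathcal W}\frac12f_t(w)+\Pi_t(w)$ and keeps it.
> 2. A fresh seed $U_t$ is drawn. Client $t$ writes $M_t\in\arg\max_MG_t(w_t,M,U_t)$.
> 3. All clients set $\theta_t=\theta_{t-1}+v(M_t,U_t)$.
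>
> **Output:** a uniformly random client $t$ outputs $w_t$.

Step 1 is a zero-sum game between the model and the message. Ties in step 2 are broken by an optimal mixed strategy of the message player.

### 3.1 Communication Guarantees

We first show that any sketch of noise yields a learner for all losses and label distributions.

**Theorem 1.** For every dictionary, marginal $\mu$, and $m,n\ge1$,

$$B_\mu(CL^4\varepsilon)\le12\,K_\mu(\varepsilon).$$

The bound is attained by AtomFed, in which each client speaks once.

*Remark 1.* A client's messages need not be distributed like encodings of noise. The encoder enters the analysis only as one feasible strategy for the message player.

Conversely, every learner contains a sketch.

**Theorem 2.** For every dictionary, marginal $\mu$, and $m,n\ge1$,

$$K_\mu(CL^3\varepsilon)\le B_\mu(\varepsilon).$$

This holds even if the protocol handles only the absolute loss with labels $\pm1$, and may output any predictor $\mathcal X\to[-1,1]$.

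*Remark 2.* The encoder plants a random half of its input at a random client and sends what that client would write. The proof combines a variant of the distributed data processing argument [4], decoupling by random subsets [14], and the minimax theorem. Both theorems also use an extrapolation step adapted from Pisier's bound on the Rademacher projection [15].

Up to the stated factors, further rounds never save bits, and no convex Lipschitz loss is more expensive than classification.

### 3.2 Evaluating the Communication Cost

For large local samples, the cost depends only on second moments. Let $\dim_\mu(\delta)$ be the greatest length of a sequence of dictionary elements in which each lies at $L_2(\mu)$-distance at least $\delta$ from the span of its predecessors. Define

$$\Gamma_\mu(\tau):=\sup_{\delta\ge\tau}\ (\delta/\tau)^2\dim_\mu(\delta).$$

**Theorem 3.** Let $\varepsilon\ge N^{-1/2}$, $\tau:=\varepsilon\sqrt n\le1$ and $k:=\max\{1,\dim_\mu(\tau)\}$. If $n\ge CLk^2/\tau^2$, then

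$$K_\mu(\varepsilon)\ge c\,\Gamma_\mu(CL\tau)\qquad\text{and}\qquad K_\mu(CL^2\varepsilon)\le CL^2\,\Gamma_\mu(\tau).$$

At the centralized scale $\varepsilon=N^{-1/2}$, the cost per client is therefore about $\sup_{\delta\ge m^{-1/2}}\delta^2\dim_\mu(\delta)$. For example, decision stumps on $p$ ordered attributes have $\dim_\mu(\delta)\le p(1+4/\delta^2)$. About $p$ bits per client then suffice to learn their ensembles.

For smaller $n$, second moments do not determine the cost. The next three dictionaries are all orthonormal.

**Theorem 4.** Let $\mu$ be uniform on $\{\pm1\}^p$ with $p\ge2$, and let $N^{-1/2}\le\varepsilon\le c/(L\sqrt n)$. Then $K_\mu(\varepsilon)=\tilde\Theta(b/(n\varepsilon^2))$, with $b$ as follows.

| Dictionary | $d$ | $b$ |
|---|---|---|
| Coordinates | $p$ | $d$ |
| Products of two coordinates | $\binom p2$ | $\min\{d,\ n\sqrt d\}$ |
| All parities | $2^p$ | $\min\{d,\ n\}$ |

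The first row agrees with [3, 4]. The other two settle the dependence on $n$, left open in [5], for the learning versions of these problems.

## 4 Design Variants of AtomFed

### 4.1 AtomFed with an unknown marginal

With enough local data, clients can agree on a sketch without communicating. Let $\dim_*$ and $\Gamma_*$ be the suprema of $\dim_\mu$ and $\Gamma_\mu$ over $\mu$. Let $\mathrm{Rad}_N:=\mathbb E\|\frac1N\sum_{s\le N}\sigma_sh(x_s)\|_\infty$. The standard guarantee for centralized empirical risk minimization is $2\,\mathrm{Rad}_N$.

**Theorem 5.** Let $\tau:=\varepsilon\sqrt n\le1$. Suppose that $n$ exceeds a fixed polynomial in $m$, $1/\tau$, $\dim_*(\tau)$, $L$ and $\log|\mathcal X|$. Then a variant of AtomFed that does not know $\mu$ uses at most $CL^2\Gamma_*(\tau)$ bits in expectation, and has expected excess risk at most

$$2\,\mathrm{Rad}_N+CL^2\varepsilon.$$

*Remark 3.* Theorems 2 and 3 give the corresponding lower bound. The agreement step is correlated sampling, as used in replicable learning [16].

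### 4.2 Learning with a polynomial budget

The budget $\mathrm{poly}(N,\log d)$ of [1] has a combinatorial description. The *dual fat-shattering dimension* $\mathrm{fat}^*(\delta)$ is the largest $k$ with the following property. There are $k$ dictionary elements, say $h_1,\dots,h_k$, levels $a_j$, and points $x_z$ for $z\in\{\pm1\}^k$, such that $z_j(h_j(x_z)-a_j)\ge\delta$ for all $j$ and $z$.

**Corollary 1.** For a family of dictionaries, the following are equivalent.

1. For all $m,n$, excess risk $O(\sqrt{\log(2d)/N})$ is attainable with $\mathrm{poly}(N,\log d)$ bits, without knowing $\mu$.
2. $\mathrm{fat}^*(\delta)\le\mathrm{poly}(1/\delta,\log d)$ for all $\delta\in(0,1]$.

### 4.3 AtomFed with a published model

Let $B_\mu^{\rm pub}$ be the cost when the output must be a function of the blackboard and the public coins. Let $H_\mu(\varepsilon)$ be the base-2 logarithm of the $\varepsilon$-covering number of $\mathcal W$ in the distance $\mathbb E_\mu|\langle w-w',h\rangle|$. Then

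$$\max\{B_\mu(\varepsilon),\ H_\mu(2\varepsilon)-1\}\le B_\mu^{\rm pub}(\varepsilon)\le B_\mu(\varepsilon/2)+\lceil H_\mu(\varepsilon/2)\rceil.$$

For the upper bound, the output client names the nearest point of a cover. For the lower bound, use the absolute loss and $y=\langle w,h(x)\rangle$, with $w$ uniform on a maximal set whose pairwise distances exceed $2\varepsilon$. Once the coins are fixed, each transcript succeeds for at most one such $w$.

## 5 Conclusions

We characterized the communication needed to learn ensembles over any dictionary. A consensus penalty built from a sketch turns it into a learner, and any interactive learner can be turned back into a sketch.

The results have limitations. Theorems 1 and 2 lose logarithmic factors in accuracy, which matters when $K_\mu$ varies rapidly. For unknown marginals, the bounds match only for large $n$; for general $n$ we have only the coarser Corollary 1. Finally, AtomFed visits the clients sequentially, and we do not bound its local computation.

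## Appendix A. Why Averaging Local Atoms Fails

Averaging linear minimization outputs fails for dissimilar clients [2]. It also fails for identically distributed ones.

Take $d=1$, $h\equiv1$ and $\ell(a,y)=-ya$. Let $y=1$ with probability $1/(4n)$, and $y=-1/(8n)$ otherwise. Then $\mathbb Ey\ge1/(8n)$, and the solution is $w=1$. With probability at least $3/4$, a client sees only negative labels, and its oracle returns $-1$ at every query point. The average output has expectation at most $-1/2$. Its expected excess risk thus exceeds $1/(8n)$ for every $m$.

## Appendix B. Analysis of AtomFed

We use two standard facts.

- **Bernstein's inequality.** Consider a sum of independent centered vectors in $\mathbb R^d$. Suppose the summands have coordinates bounded by $b$, and each coordinate of the sum has variance at most $a^2$. Then the sum has $\ell_\infty$-norm at most $CL(a+b)$, both in expectation and with probability $1-e^{-10L}$.
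- **Contraction with an offset** [17]. For 1-Lipschitz functions $\psi_s$ and bounded functions $a_s,\Pi$,
$$\mathbb E\sup_w\Big[\sum_s\sigma_s\psi_s(a_s(w))-\Pi(w)\Big]\le\mathbb E\sup_w\Big[\sum_s\sigma_sa_s(w)-\Pi(w)\Big].$$

For a map $g:\mathcal X\to\mathbb R^d$, define $F_g$ and $r_g$ by using $g$ in place of $h$.

**Lemma 1.** Run AtomFed with features $g$ and a sketch of length $\kappa$. Let $\beta:=\mathbb E\|\bar V-r_g\|_\infty$. Suppose that $\Phi_m(\theta)\ge\|\theta\|_\infty$ and $\mathbb E\Phi_t(\theta+V)\le\Phi_{t-1}(\theta)$ for all $t,\theta$. Then

$$\frac1m\sum_{t=1}^m\mathbb E\Big[\tfrac12\big(F_g(w_t)-\min_{\mathcal W}F_g\big)+\lambda|M_t|\Big]\le\frac{\Phi_0(0)}m+\beta+\lambda\kappa.$$

*Proof.* Let $w^*$ minimize $F_g$. Condition on the history before client $t$, which fixes $\Pi_t$.

The payoff $\frac12f_t(w)+\mathbb E\,G_t(w,M,U)$ is convex in $w$ and linear in the conditional law of $M$ given $U$. Both range over compact convex sets, so a saddle point exists. Comparing $w_t$ with $w^*$ against the optimal message strategy gives

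$$\mathbb E\big[\tfrac12f_t(w_t)+\Pi_t(w_t)\big]\le\tfrac12F_g(w^*)+\mathbb E\big[\langle\theta_t-\theta_{t-1},w^*\rangle-\Phi_t(\theta_t)-\lambda|M_t|\big]. \tag{2}$$

Symmetrization and contraction give

$$\begin{aligned}\mathbb E\sup_w\big[\tfrac12(F_g-f_t)(w)-\Pi_t(w)\big]&\le\mathbb E\sup_w\Big[\frac1n\sum_s\sigma_s\ell(\langle w,g(x_s)\rangle,y_s)-\Pi_t(w)\Big]\\&\le\mathbb E\sup_w\big[\langle r_g(S),w\rangle-\Pi_t(w)\big].\end{aligned}$$

For each fixed $S$, the encoder is a feasible message strategy. Hence, for all $w$,

$$\Pi_t(w)\ge\langle\bar V,w\rangle-\mathbb E\big[\Phi_t(\theta_{t-1}+V)+\lambda|M|\ \big|\ S\big].$$

The last two displays imply

$$\mathbb E\big[\tfrac12(F_g-f_t)(w_t)-\Pi_t(w_t)\big]\le\beta+\Phi_{t-1}(\theta_{t-1})+\lambda\kappa. \tag{3}$$

Add (2) and (3), take full expectations, and sum over $t$. The potentials telescope, and $\langle\theta_m,w^*\rangle\le\Phi_m(\theta_m)$. ∎

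The next notion links the two directions. Let

$$\mathcal Q:=\{q:\mathcal X\to[-1,1]\ :\ n\,\mathbb E_\mu q^2\le1\},\qquad Z_q:=\sum_{s\le n}\sigma_sq(x_s).$$

For $q\in\mathcal Q$, we have $\mathbb E[r_jZ_q]=\mathbb E_\mu[h_jq]$ and $\mathbb EZ_q^4\le4$. Also, $\mathbb Ee^{tZ_q}\le e^{t^2}$ for $|t|\le1$. Call a sketch *$\alpha$-responsive* if, for all $j$ and all $q\in\mathcal Q$,

$$|V_j|\le m\alpha,\qquad\mathbb EV_j^2\le m\alpha^2,\qquad\big|\mathbb E[V_jZ_q]-\mathbb E_\mu[h_jq]\big|\le\alpha.$$

**Lemma 2.** Clipping the coordinates of an $\varepsilon$-faithful sketch to $[-m\varepsilon,m\varepsilon]$ makes it $CL\varepsilon$-responsive.

*Proof.* Clipping moves $V_j$ by at most $V_j^2/(m\varepsilon)$. Afterwards, $\Delta:=\bar V_j-r_j$ satisfies $\mathbb E|\Delta|\le2\varepsilon$ and $|\Delta|\le2N$. With $T=CL$, the exponential tail of $Z_q$ gives

$$|\mathbb E[\Delta Z_q]|\le2\varepsilon T+2N\,\mathbb E\big[|Z_q|\mathbf 1\{|Z_q|>T\}\big]\le2\varepsilon T+1/N.\qquad∎$$

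**Lemma 3.** Given an $\alpha$-responsive sketch, there are a map $g$ and a sketch of the same length such that, for all $j$,

$$\mathbb E_\mu|g_j-h_j|\le\alpha,\qquad|V_j|\le CL^2m\alpha,\qquad\mathbb EV_j^2\le CL^4m\alpha^2,\qquad\mathbb E\|\bar V-r_g\|_\infty\le CL\alpha.$$

In particular, the new sketch is $CL^2\alpha$-faithful.

*Proof.* **(a) The linear part.** Add a uniform permutation and a uniform sign to the seed. The encoder first permutes the sample and multiplies every $\sigma_s$ by the sign. The decoder multiplies its output by the same sign. This preserves length and responsiveness, and makes $\bar V$ symmetric and odd in $\sigma$.

The degree-one part of the Hoeffding decomposition of $\bar V$ is therefore $r_a$ for some $a:\mathcal X\to\mathbb R^d$. Since $Z_q$ has degree one, $\mathbb E[V_jZ_q]=\mathbb E_\mu[a_jq]$.

Put $e_j:=a_j-h_j$, and let $q$ be $e_j/(n\alpha)$ clipped to $[-1,1]$. With $t^2:=n\mathbb E_\mu q^2$, we have $\mathbb E_\mu[e_jq]\ge\alpha t^2$. If $t>1$, then $q/t\in\mathcal Q$ gives $\mathbb E_\mu[e_jq]\le\alpha t$, a contradiction. So $q\in\mathcal Q$.

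Split $e_j=e_j'+e_j''$, where $e_j':=e_j\mathbf 1\{|e_j|\le n\alpha\}$. Then

$$\frac{\mathbb E_\mu(e_j')^2}{n\alpha}+\mathbb E_\mu|e_j''|=\mathbb E_\mu[e_jq]\le\alpha.$$

Set $g:=h+e''$. Bernstein's inequality gives $\mathbb E\|r_a-r_g\|_\infty=\mathbb E\|r_{e'}\|_\infty\le CL\alpha$.

**(b) Removing higher degrees.** Let $D:=\lceil CL\rceil$. Markov's inequality for polynomials gives $|p'(0)|\le4D^2\max_{[0,1/2]}|p|$ whenever $\deg p\le D$. By finite-dimensional duality, there are finitely many points $z_l\in[0,1/2]$ and weights $c_l$ such that

$$\sum_lc_l\,p(z_l)=p'(0)\quad\text{for all such }p,\qquad\bar c:=\sum_l|c_l|\le4D^2.$$

Let the seed also select $l$ with probability $|c_l|/\bar c$. Before encoding, the encoder keeps each pair $(x_s,\sigma_s)$ independently with probability $z_l$, and otherwise resamples it. The decoder multiplies its output by $\bar c\operatorname{sign}(c_l)$.

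The resampled input is again a noise sample. So the length is unchanged, and the bounds on $|V_j|$ and $\mathbb EV_j^2$ follow.

This modification multiplies the degree-$k$ part of $\bar V$ by $\sum_lc_lz_l^k$. The multiplier is $1$ for $k=1$ and $0$ for every other $k\le D$. For $k>D$, its absolute value is at most $\bar c\,2^{-D}$. By orthogonality, each coordinate of the new $\bar V-r_a$ has $L_2$-norm at most $\bar c\,2^{-D}\sqrt m\,\alpha\le\alpha/d$. Thus $\mathbb E\|\bar V-r_a\|_\infty\le\alpha$.

Faithfulness follows because $\mathbb E|(r_g-r)_j|\le\mathbb E_\mu|g_j-h_j|$. ∎

### B.1 Proof of Theorem 1

Take an $\varepsilon$-faithful sketch of length at most $\kappa$, where $\kappa>0$. Apply Lemma 2, and then Lemma 3 with $\alpha=CL\varepsilon$. With independent copies $V^{(i)}$ of $V$, define

$$\Phi_t(\theta):=\mathbb E\big\|\theta+V^{(t+1)}+\dots+V^{(m)}\big\|_\infty.$$

These potentials satisfy the hypotheses of Lemma 1. Since $\mathbb Er_g=0$, we have $\|\mathbb EV\|_\infty\le\beta$. Bernstein's inequality then gives $\Phi_0(0)/m+\beta\le A:=CL^3\alpha$.

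Run AtomFed with features $g$ and price $\lambda=A/\kappa$. Both terms on the left of Lemma 1 are nonnegative. So the expected number of bits is at most $2m\kappa$, and the expected excess of $F_g$ is at most $4A$. Since $|F_g-F|\le\alpha$ on $\mathcal W$, the expected excess of $F$ is at most $4A+2\alpha$.

Abort if the transcript would exceed $12m\kappa$ bits. By Markov's inequality, with probability at least $2/3$ there is no abort and the excess risk is at most $6(4A+2\alpha)\le CL^4\varepsilon$. Finally, let $m\kappa$ decrease to $K_\mu(\varepsilon)$. ∎

## Appendix C. Analysis of Interactive Protocols

### C.1 Proof of Theorem 2

Fix a successful $B$-bit protocol for the absolute loss, and make all its coins public. Let $\alpha:=C_0L\varepsilon$, with $C_0$ large. By Lemma 3, it suffices to build an $\alpha$-responsive sketch of length at most $B/m$.

Part (a) extracts useful statistics from the transcript. Part (b) constructs one encoder, and a decoder for each test function $q$. Part (c) merges these decoders.

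**(a)** Fix $j$ and $q\in\mathcal Q$ with $\gamma:=\mathbb E_\mu[h_jq]>\alpha$. Let $P_\rho$ have marginal $\mu$ and labels $\pm1$ with $\mathbb E[y\mid x]=\rho q(x)$. Under $P_\rho$, a predictor $f:\mathcal X\to[-1,1]$ has risk $1-\rho\,\mathbb E_\mu[fq]$.

For $\rho=\pm2\varepsilon/\gamma$, the predictor $\pm h_j$ has risk $1-2\varepsilon$. Success therefore forces $\mathbb E_\mu[fq]$ to have the sign of $\rho$, so the two output laws are at least $1/3$ apart in total variation. Fix a sign for which the output law is at least $1/6$ from its law under $P_0$. Note that $|\rho|\le2/(C_0L)$.

All expectations below are under $P_0$, where each dataset is a noise sample. For a dataset, put $u_s:=\rho\sigma_sq(x_s)$. Its likelihood ratio is $R:=\prod_s(1+u_s)$.

We need one tail bound. Let $Y$ be a product of the factors $1+tu_s$ over any subset of indices, with $t\in[0,2]$. For $p:=1/(2|\rho|)$, the inequality $1+tu_s\le e^{tu_s}$ gives $\mathbb EY^p\le e$. Hence

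$$\mathbb E(Y-2)_+^2\le2^{2-p}\,\mathbb EY^p\le(4000m)^{-2}. \tag{4}$$

By convexity, (4) also holds for averages of such products.

Let the *view* consist of the coins, the transcript and the output client's data. It determines the output. Let $e_i:=\mathbb E[R_i\mid\text{view}]-1$, where $R_i$ is client $i$'s likelihood ratio.

Given the coins, a transcript corresponds to a product set of inputs. The datasets are therefore independent given the view, and the view has likelihood ratio $\prod_i(1+e_i)$. For $i\ne i'$, we also get $\mathbb E[(1+e_i)(1+e_{i'})]=\mathbb E[R_iR_{i'}]=1$. Since $\mathbb Ee_i=0$, the $e_i$ are orthogonal.

If $\sum_ie_i^2\le1/4$, then $\log(1+e_i)\ge e_i-e_i^2$ for every $i$. So in all cases

$$\Big(1-\prod_i(1+e_i)\Big)_+\le\Big|\sum_ie_i\Big|+4\sum_ie_i^2.$$

Taking expectations gives $1/6\le\sqrt I+4I$, where $I:=\sum_i\mathbb Ee_i^2$. Thus $I\ge1/324$.

Define $\tilde e_i$ like $e_i$, but conditioning only on the coins and the transcript. The two agree except at the output client. That client contributes $\operatorname{Var}R\le e^{\rho^2}-1$ to $I$, so $\sum_i\mathbb E\tilde e_i^2\ge1/400$.

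Put $D_i:=\min\{\tilde e_i,1\}\in[-1,1]$. We have $\tilde e_i^2\le2D_i^2+2(\tilde e_i-1)_+^2$ and $D_i\tilde e_i\ge D_i^2$. Jensen's inequality and (4) now give

$$A:=\sum_i\mathbb E[D_i(R_i-1)]\ \ge\ \sum_i\mathbb ED_i^2\ \ge\ \frac1{1000}. \tag{5}$$

**(b)** The seed contains the following independent items:

- a uniform client $i$ and a uniform subset $J\subseteq[n]$;
- noise samples for all $m$ clients;
- the deterministic protocol tree selected by the coins, of which there are finitely many.

The encoder overwrites the positions $J$ of client $i$'s dataset with the corresponding entries of its input $S$. It runs the protocol and sends the bits written by client $i$.

Given the seed, these strings are prefix-free and determine the transcript. The simulated data have law $P_0$ independently of $(i,J)$, so the length is at most $B/m$. This encoder does not depend on $j$ or $q$.

For client $i$'s simulated dataset, define

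$$Y_J:=\int_0^1\prod_{s\notin J}(1+2tu_s)\,dt.$$

This is a function of the seed. Averaging over $J$ with the simulated dataset fixed gives

$$\mathbb E_J\Big[Y_J\sum_{s\in J}u_s\Big]=\frac12\int_0^1\sum_su_s\prod_{s'\ne s}(1+tu_{s'})\,dt=\frac{R_i-1}2. \tag{6}$$

Decode $V_j:=b\,D_i\min\{Y_J,2\}$, with a scalar $b$ to be chosen. The entries of $S$ outside $J$ are unused, so

$$\mathbb E[V_jZ_q]=\frac b\rho\,\mathbb E\Big[D_i\min\{Y_J,2\}\sum_{s\in J}u_s\Big].$$

Without the truncation at 2, the last expectation equals $A/(2m)$ by (6). By (4) and Cauchy-Schwarz, truncation changes it by at most $1/(4000m)\le A/(4m)$. We can therefore choose $|b|\le4m|\rho|\gamma/A=8m\varepsilon/A$ so that $\mathbb E[V_jZ_q]=\gamma$. By (5),

$$|V_j|\le\frac{16m\varepsilon}A\le m\alpha,\qquad\mathbb EV_j^2\le\frac{4b^2A}m\le\frac{256m\varepsilon^2}A\le m\alpha^2.$$

**(c)** Keep this encoder and fix $j$. The scalar decoders with $|V_j|\le m\alpha$ and $\mathbb EV_j^2\le m\alpha^2$ form a compact convex set. For every $q\in\mathcal Q$, one of them satisfies

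$$\mathbb E_\mu[h_jq]-\mathbb E[V_jZ_q]\le\alpha.$$

Indeed, take $V_j=0$ if $\mathbb E_\mu[h_jq]\le\alpha$, and use part (b) otherwise.

The left side is affine in the decoder and in $q$, and $\mathcal Q$ is compact and convex. By the minimax theorem, a single decoder works for all $q$. Since $\mathcal Q=-\mathcal Q$, the bound holds in absolute value. Doing this for each $j$ gives an $\alpha$-responsive sketch. ∎

## Appendix D. Evaluation of the Sketching Cost

**Lemma 4.** Let $q_1,\dots,q_k\in\mathcal Q$ satisfy $\mathbb E_\mu[h_jq_j]\ge\gamma\ge CL\varepsilon$, and let $Z:=(Z_{q_j})_{j\le k}$. Suppose that an event $\mathcal E$ has probability at least $1-m^{-2}$, and that

$$\|\mathbb E[Z\mid\mathcal A]\|_2^2\le G\log(1/\Pr(\mathcal A)) \tag{7}$$

for every event $\mathcal A\subseteq\mathcal E$ of positive probability. Then $K_\mu(\varepsilon)\ge k\gamma^2/(8G\varepsilon^2)$.

Condition (7) holds with $G=4$ if $\mathbb E[e^{\langle u,Z\rangle}\mathbf 1_{\mathcal E}]\le e^{\|u\|_2^2}$ for all $u$.

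*Proof.* Take an $\varepsilon$-faithful sketch, clip it as in Lemma 2, and keep the first $k$ coordinates. Set $V=0$ on seeds whose only message is empty, which leaves $\mathbb E[V_jZ_j]$ unchanged.

By Hölder's inequality, the complement of $\mathcal E$ contributes at most $\sqrt m\,\varepsilon\cdot4^{1/4}m^{-1/2}\le2\varepsilon$ to each $\mathbb E[V_jZ_j]$. Hence $\mathbb E[\langle V,Z\rangle\mathbf 1_{\mathcal E}]\ge k\gamma/2$.

Fix any other seed and the encoder's coins. Let $p_M$ be the probability that $\mathcal E$ occurs and $M$ is sent. Kraft's inequality and the bound $p\log(a/p)\le a/e$ give

$$\sum_Mp_M\log(1/p_M)\le(\log2)\sum_Mp_M|M|+1/e.$$

This is at most twice the conditional expected length, since every message is nonempty. Cauchy-Schwarz and (7) now yield $k\gamma/2\le\sqrt{km\varepsilon^2}\sqrt{2G\kappa}$, which is the claim.

For the last statement, Jensen's inequality gives $\Pr(\mathcal A)e^{\langle u,\mathbb E[Z\mid\mathcal A]\rangle}\le e^{\|u\|_2^2}$. Take $u=\mathbb E[Z\mid\mathcal A]/2$. ∎

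The next construction combines barycentric spanners [18] with randomized multilevel estimation [19]. Write $\Sigma_\mu:=\mathbb E_\mu hh^\top$, and let $|\cdot|_\infty$ denote the largest absolute entry of a matrix.

**Lemma 5.** Let $\tau=\varepsilon\sqrt n\le1$, let $\nu$ be a distribution on $\mathcal X$, and let $k\in[1,d]$ satisfy $k\ge\dim_\nu(\tau)$ and $n\ge k^2/\tau^2$. There is a sketch, constructed from $\nu$, with $m\kappa\le CL^2\Gamma_\nu(\tau)$. Its message length depends only on the seed, and its atoms have $\ell_\infty$-norm at most $CLm/\sqrt n$.

On noise samples from any $\mu$ with $|\Sigma_\mu-\Sigma_\nu|_\infty\le\zeta:=\tau^2/(4k^2)$, it satisfies

$$\mathbb E\|\bar V-r\|_\infty\le CL\varepsilon,\quad\|\bar V\|_\infty\le\frac{CL}{\sqrt n},\quad\|V-\bar V\|_\infty\le CLm\varepsilon,\quad\operatorname{Var}(V_j\mid S)\le CL^3m\varepsilon^2.$$

*Proof.* Let $\delta_l:=2^{-l}$ for $l=0,\dots,l_*$, where $\delta_{l_*}\in[\tau,2\tau)$. There are at most $CL$ levels. Let $J_l$ be a set of $\dim_\nu(\delta_l)$ dictionary elements spanning a parallelepiped of maximal volume in $L_2(\nu)$. Let $p_{l,j}$ be the projection of $h_j$ onto its span, and set $p_{-1,j}:=0$.

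The coefficients of $p_{l,j}$ lie in $[-1,1]$, since otherwise exchanging an element of $J_l$ for $h_j$ would increase the volume. We use these coefficients to define $p_{l,j}$ on all of $\mathcal X$.

Moreover, $\|h_j-p_{l,j}\|_{L_2(\nu)}<\delta_l$. Otherwise, by maximality, every element of $J_l\cup\{h_j\}$ would be at distance at least $\delta_l$ from the span of the others. This contradicts the definition of $\dim_\nu(\delta_l)$.

The functions $\Delta_{l,j}:=p_{l,j}-p_{l-1,j}$ and $h_j-p_{l_*,j}$ have coefficient vectors of $\ell_1$-norm at most $2k$. They are therefore bounded by $2k\le2\tau\sqrt n$, and

$$\mathbb E_\mu\Delta_{l,j}^2\le10\delta_l^2,\qquad\mathbb E_\mu(h_j-p_{l_*,j})^2\le5\tau^2.$$

The seed consists of independent bits $b_l$ with means $\pi_l:=\min\{1,\delta_l^2/(m\tau^2)\}$. Round the coordinates of $r$ indexed by $J_l\cup J_{l-1}$ to multiples of $\varepsilon/k$. They determine $r_{\Delta_l}$ to within $\varepsilon$ in each coordinate. Let $D_l$ be this approximation, clipped at $CL\delta_l/\sqrt n$.

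If $b_l=1$, the encoder sends these rounded coordinates, using $CL$ bits each. The decoder returns $V:=\sum_lb_lD_l/\pi_l$. The length bound follows from $m\pi_l|J_l|\le\Gamma_\nu(\tau)$.

We have $\bar V=\sum_lD_l$, which gives the bound on $\|\bar V\|_\infty$. By Bernstein's inequality, except with probability $CLe^{-10L}$, every $r_{\Delta_l}$ lies in its clipping range and $\|r_{h-p_{l_*}}\|_\infty\le CL\varepsilon$. On the exceptional event, $\|\bar V-r\|_\infty\le CL$. This proves the bias bound.

Only levels with $\pi_l<1$ contribute to $V-\bar V$. For these levels,

$$|D_{l,j}|/\pi_l\le CLm\varepsilon\,\tau/\delta_l,\qquad D_{l,j}^2/\pi_l\le CL^2m\varepsilon^2.$$

Summing over levels gives the remaining bounds. ∎

### D.1 Proof of Theorem 3

For the upper bound, apply Lemma 5 with $\nu=\mu$. Since $1/n\le m\varepsilon^2$, the sketch is $CL^2\varepsilon$-faithful.

For the lower bound, we show that for every positive integer $k'$,

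$$K_\mu(\varepsilon)\ge\frac{ck'\delta^2}{n\varepsilon^2}\quad\text{if}\quad k'\le\dim_\mu(\delta),\quad\delta\ge CL\varepsilon\sqrt n,\quad n\ge\frac{CLk'}{\delta^2}. \tag{8}$$

Relabel a witnessing sequence as $h_1,\dots,h_{k'}$. Gram-Schmidt gives an orthonormal system $\varphi=(\varphi_j)$ with $\mathbb E_\mu[h_j\varphi_j]\ge\delta$. Set $\varphi$ to zero wherever $\|\varphi\|_2^2>4k'/\delta^2$. This event has probability at most $\delta^2/4$. Afterwards, $\mathbb E_\mu\varphi\varphi^\top\preceq I$, and Cauchy-Schwarz gives $\mathbb E_\mu[h_j\varphi_j]\ge\delta/2$. Also, $q_j:=\varphi_j/\sqrt n$ belongs to $\mathcal Q$.

Let $\mathcal E$ be the event $\frac1n\sum_s\varphi(x_s)\varphi(x_s)^\top\preceq2I$. The matrix Chernoff bound [20] gives

$$\Pr(\mathcal E^c)\le k'e^{-n\delta^2/(12k')}\le m^{-2}.$$

Averaging over the signs gives $\mathbb E[e^{\langle u,Z\rangle}\mathbf 1_{\mathcal E}]\le e^{\|u\|_2^2}$. Lemma 4 with $\gamma=\delta/(2\sqrt n)$ proves (8). Take $k'=\dim_\mu(\delta)$ and maximize over $\delta$. ∎

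### D.2 Proof of Theorem 4

For the upper bounds, the seed activates the encoder with probability $\pi:=1/(N\varepsilon^2)$. An active encoder sends either $r$ exactly, in $CdL$ bits, or $S$, in $n(p+1)$ bits, whichever is shorter. The decoder returns $r/\pi$ if the encoder is active, and $0$ otherwise. This sketch is unbiased, and $\mathbb EV_j^2=m\varepsilon^2$.

For the lower bounds, take $q_j=h_j/\sqrt n$ and $\gamma=n^{-1/2}$ in Lemma 4.

*Coordinates.* The entries of $Z$ are independent normalized sums of signs, so $G=4$ is valid.

*All parities.* Apply (8) with $\delta=1$ and $k'=\min\{d,\lfloor cn/L\rfloor\}$. If this number is zero, apply the previous case to a single coordinate.

*Products of two coordinates.* Identify $Z$ with the matrix $n^{-1/2}\sum_s\sigma_s(x_sx_s^\top-I)$, which changes norms by a constant factor. The summands have norm at most $p/\sqrt n$, and their matrix variance is at most $p$. By the matrix Bernstein inequality [20], the event

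$$\mathcal E:=\{\|Z\|_{\rm op}\le CL(\sqrt p+p/\sqrt n)\}$$

has probability at least $1-m^{-2}$.

The Hanson-Wright bound [21] states that $\mathbb Ee^{x^\top Tx}\le e^{C\|T\|_F^2}$ for symmetric $T$ with zero diagonal and $\|T\|_{\rm op}\le c$. Hence $\mathbb Ee^{\langle T,Z\rangle}\le e^{C\|T\|_F^2}$ whenever $\|T\|_{\rm op}\le c\sqrt n$.

For $\mathcal A\subseteq\mathcal E$, let $Y:=\mathbb E[Z\mid\mathcal A]$. By convexity, $Y$ obeys the operator norm bound defining $\mathcal E$. We may therefore take $T=tY$ with $t=c/(L(1+p/n))$ and $c$ small. Jensen's inequality gives $\frac t2\|Y\|_F^2\le\log(1/\Pr(\mathcal A))$.

Thus (7) holds with $G=CL(1+p/n)$. Finally, $d/(1+p/n)$ is of order $\min\{d,n\sqrt d\}$. ∎

## Appendix E. Analysis of the Variants

### E.1 Proof of Theorem 5

Let $k:=\max\{1,\dim_*(\tau)\}$ and $\zeta:=\tau^2/(4k^2)$. In Lemma 5, pad level $l$ to $2\dim_*(\delta_l)$ numbers, and accept every string of the prescribed length as a message. The format is then independent of $\nu$, and the expected total length is at most $CL^2\Gamma_*(\tau)$. We take $\lambda=0$.

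**(a) Learning from a common reference.** Suppose the clients share a distribution $\nu$, independent of the data, with $|\Sigma_\nu-\Sigma_\mu|_\infty\le\zeta$. With $\eta:=1/(CLm\varepsilon)$, define

$$\Psi(u):=\frac1\eta\log\sum_j(e^{\eta u_j}+e^{-\eta u_j}).$$

This function is 1-Lipschitz in $\ell_\infty$, and $0\le\Psi(u)-\|u\|_\infty\le L/\eta$. Lemma 5 gives $\eta\|V-\bar V\|_\infty\le1$. Jensen's inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$ then yield

$$\mathbb E\Psi(u+V)\le\mathbb E\Psi(u+\bar V)+C\eta L^3m\varepsilon^2\le\mathbb E\Psi(u+r)+CL^2\varepsilon.$$

Let $r'$ be the analogue of $r$ under $\nu$. The absolute entries of $\nabla^2\Psi$ sum to at most $2\eta$. The third derivative of $\Psi$ in direction $z$ is at most $8\eta^2\|z\|_\infty^3$ in absolute value. Replacing the $n$ centered summands one at a time and applying Taylor's theorem gives

$$|\mathbb E\Psi(u+r)-\mathbb E\Psi(u+r')|\le\eta\zeta/n+C\eta^2/n^2\le C\varepsilon, \tag{9}$$

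provided $n\ge\tau^{-6}$. With independent copies $r_i'$ of $r'$, the potentials

$$\Phi_t(\theta):=\mathbb E\Psi(\theta+r'_{t+1}+\dots+r'_m)+(m-t)\,CL^2\varepsilon$$

therefore satisfy the hypotheses of Lemma 1. They can be computed from $\nu$ alone. Applying (9) $m$ times gives $\Phi_0(0)/m\le\mathrm{Rad}_N+CL^2\varepsilon$. Lemma 1 with $g=h$ now gives the claimed risk.

**(b) Agreeing on the reference.** Let $\mathcal P$ be the set of empirical distributions of $\lceil CL/\zeta^2\rceil$ points of $\mathcal X$. By Hoeffding's inequality, one of them has second moments within $\zeta/2$ of $\Sigma_\mu$.

Put $p:=\tau/m$ and $\gamma:=(2/\zeta)\log(2|\mathcal P|/p)$. Draw independent public standard Gumbel variables $\xi_\nu$ for $\nu\in\mathcal P$. Each client selects the $\nu$ maximizing

$$\xi_\nu-\gamma\,|\Sigma_\nu-\hat\Sigma|_\infty,$$

where $\hat\Sigma$ is its own empirical second moment matrix.

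Let $\nu_0$ be the maximizer when $\hat\Sigma$ is replaced by $\Sigma_\mu$. Its law is proportional to $e^{-\gamma|\Sigma_\nu-\Sigma_\mu|_\infty}$. So $|\Sigma_{\nu_0}-\Sigma_\mu|_\infty\le\zeta$ except with probability $p$.

Lowering one candidate's score by $p$ multiplies its winning probability by at least $e^{-p}$. Hence $\nu_0$ wins by a margin of at least $p$, except with probability $p$. Call the coins *good* if both properties hold.

For $n\ge CL\gamma^2/p^2$, all clients have $|\hat\Sigma-\Sigma_\mu|_\infty\le p/(3\gamma)$, except with probability $1/N$. If this holds and the coins are good, every client selects $\nu_0$. The run then coincides with that of part (a). Excess risk is nonnegative, so this case contributes at most the bound from (a). The exceptional data event contributes at most $2/N\le2\varepsilon$.

It remains to handle bad coins. Whichever reference client $t$ uses, $w_t$ minimizes $\frac12f_t(w)+\langle\bar v,w\rangle$ for an average $\bar v$ of atoms. Thus $f_t(w_t)\le\min_{\mathcal W}f_t+CLm/\sqrt n$. Bad coins are independent of the data, so symmetrization bounds the conditional expected excess risk by $CLm/\sqrt n$. Their probability is at most $2p$, and their contribution is at most $CL\varepsilon$.

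All conditions imposed on $n$ are polynomial in the stated parameters. ∎

### E.2 Proof of Corollary 1

Assume statement 1, and let $k=\mathrm{fat}^*(\delta)$. Take $n=1$, let $\mu$ be uniform on the points $x_z$, and set $q_j(x_z):=z_j$. Then $\mathbb E_\mu[h_jq_j]\ge\delta$, and $Z$ is a vector of independent signs.

Theorem 2 and Lemma 4 give $B_\mu(\varepsilon)\ge ck$ whenever $\delta\ge CL^4\varepsilon$. At the accuracy in statement 1, this holds for some $N=\mathrm{poly}(1/\delta,\log d)$. Statement 2 follows.

Conversely, let $\varepsilon=N^{-1/2}$. By [22], the set $\{h(x):x\in\mathcal X\}$ has an $\varepsilon$-net in $\ell_\infty$ whose logarithmic size is at most $C(1+\mathrm{fat}^*(c\varepsilon))\log^2(2d/\varepsilon)$.

For each example, its client sends the nearest net point. It also sends the values of $\ell(\cdot,y)-\ell(0,y)$ on an $\varepsilon$-grid of $[-1,1]$, to precision $\varepsilon$. This takes $\mathrm{poly}(N,\log d)$ bits in total. It determines the pooled empirical risk uniformly to within $C\varepsilon$, up to an additive constant. A minimizer of this approximation has expected excess risk at most $2\,\mathrm{Rad}_N+C\varepsilon=O(\sqrt{\log(2d)/N})$. ∎
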